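\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bH}{\bar H}
\newcommand{\fh}{f_{\rm hi}}
\newcommand{\fl}{f_{\rm low}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The iteration complexity exponent of a Newton-CG based augmented Lagrangian method is $5/2$ under a generalized LICQ and $9/2$ without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Newton-CG based augmented Lagrangian method of He, Lu and Pong, which seeks an $(\eps,\sqrt\eps)$-second-order stationary point of a nonconvex equality constrained problem with a known nearly feasible point. They bounded its total number of inner iterations by $\tO(\eps^{-7/2})$ under a generalized linear independence constraint qualification (GLICQ), and by $\tO(\eps^{-11/2})$ without it. We show that both bounds can be improved by a factor of $\eps^{-1}$ and, up to logarithms, no further. For the unchanged method and under their assumptions, we prove the bounds $\tO(\eps^{-5/2})$ and $\tO(\eps^{-9/2})$. For every choice of the method's parameters and every small $\eps$, we then construct problems in four variables, with uniformly bounded constants, on which every run attains these orders. Without the GLICQ, we also show that the worst-case number of Hessian-vector products is of order $\eps^{-9/2}\min\{n,\eps^{-5/4}\}$, up to logarithms, in every dimension $n\ge4$. Under the GLICQ we bound this number by $\tO(\eps^{-5/2}\min\{n,\eps^{-3/4}\})$, which our example matches for fixed $n$.
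\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x)\quad {\rm s.t.}\quad c(x)=0,
\end{equation}
with possibly nonconvex $C^2$ functions $f:\R^n\to\R$ and $c:\R^n\to\R^m$. Since a first-order stationary point of \eqref{P} can be a saddle, one often asks for an approximate second-order stationary point (SOSP). A standard approach is to minimize a sequence of augmented Lagrangian (AL) functions by a Newton-conjugate gradient (Newton-CG) method.

Xie and Wright \cite{XW} analyzed a proximal AL method built on the Newton-CG method of Royer, O'Neill and Wright \cite{ROW}. He, Lu and Pong \cite{HLP} obtained better bounds for a safeguarded AL method with a different line search. Given a nearly feasible point, their method needs $\tO(\eps^{-7/2})$ inner iterations for an $(\eps,\sqrt\eps)$-SOSP under a generalized linear independence constraint qualification (GLICQ), and $\tO(\eps^{-11/2})$ without it. The second is the best published bound we know for this notion of SOSP without a constraint qualification. Under LICQ-type assumptions, other methods have better iteration bounds: $\cO(\eps^{-2})$ with Fletcher's AL function \cite{GEB}, and $\cO(\eps^{-3/2})$ with sequential cubic programming \cite{DO}. Quadratic penalty methods with second-order inner solvers are analyzed, for first-order points, in \cite{GG}.

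These upper bounds do not tell us whether the AL method is slow or its analysis is loose. The analysis in \cite{HLP} treats an AL function with penalty parameter $\rho$ as an arbitrary function with an $\cO(\rho)$-Lipschitz Hessian, which ignores its structure. In the other direction, unconstrained problems give lower bounds of order $\eps^{-3/2}$ for second-order methods \cite{CGT,CDHS}, and the lower bounds in \cite{LLX} concern first-order methods with affine constraints. We know of no earlier lower bound for the method of \cite{HLP} beyond the unconstrained ones.

We determine the iteration complexity of this method up to logarithmic factors. Our contributions are the following.

\begin{itemize}
\item We improve the iteration and operation bounds of \cite{HLP} for nonlinear constraints by a factor of $\eps^{-1}$, with no change to the method or its assumptions (Theorems \ref{T1} and \ref{T2}). The bound under the GLICQ rests on a new dimension-free inequality for the output of the capped CG method (Lemma \ref{Lcg}).
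\item We show that, under the GLICQ, the method can take order $\eps^{-5/2}$ inner iterations (Theorem \ref{T3}). The feasible set is a helix. The curvature of the helix makes each Newton step create just enough infeasibility to keep the inner solver running. Hence no analysis can bring this method to the iteration bounds of \cite{GEB,DO}.
\item We show that, without the GLICQ, it can take order $\eps^{-9/2}$ inner iterations and order $\eps^{-9/2}\min\{n,\eps^{-5/4}\}$ Hessian-vector products (Theorem \ref{T4}). Here the iterates circle a small triangle while drifting slowly along an axis. Each CG call does a long computation and then returns a negative curvature direction that leaves the same computation to be done again.
\end{itemize}

Table \ref{tab} collects the results. The lower bounds concern this method in exact arithmetic, and not all algorithms. As in \cite{CDHS}, the examples depend on $\eps$ while the constants in the assumptions do not. One gap remains, namely the dimension factor in the second row.

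\begin{table}[ht]
\centering
\caption{Complexity of the method of \cite{HLP} for tolerances $(\eps,\sqrt\eps)$ and $n\ge4$, omitting constants and logarithms.}\label{tab}
\smallskip
{\small
\begin{tabular}{c|c|c|c|c}
\hline
GLICQ & Measure & Upper bound in \cite{HLP} & New upper bound & New lower bound\\ \hline
yes & iterations & $\eps^{-7/2}$ & $\eps^{-5/2}$ & $\eps^{-5/2}$\\
yes & operations & $\eps^{-7/2}\min\{n,\eps^{-3/4}\}$ & $\eps^{-5/2}\min\{n,\eps^{-3/4}\}$ & $\eps^{-5/2}$\\
no & iterations & $\eps^{-11/2}$ & $\eps^{-9/2}$ & $\eps^{-9/2}$\\
no & operations & $\eps^{-11/2}\min\{n,\eps^{-5/4}\}$ & $\eps^{-9/2}\min\{n,\eps^{-5/4}\}$ & $\eps^{-9/2}\min\{n,\eps^{-5/4}\}$\\ \hline
\end{tabular}}
\end{table}

Section \ref{S2} fixes notation and assumptions, and Section \ref{S3} recalls the method. The results are stated in Section \ref{S4} and proved in Section \ref{S5}. Section \ref{S6} lists open questions.

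\section{Notation and preliminaries}\label{S2}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on linear and multilinear maps. The Jacobian of $c$ is $J(x)\in\R^{m\times n}$. We set ${\rm sgn}(0)=1$.

\begin{definition}
A point $x$ is an \emph{$(\eps_1,\eps_2)$-SOSP} of \eqref{P} if $\|c(x)\|\le\eps_1$ and, for some $\lambda\in\R^m$,
\[
\|\nabla f(x)+J(x)^T\lambda\|\le\eps_1,\qquad
d^T\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)d\ge-\eps_2\|d\|^2\quad\forall d\in\ker J(x).
\]
\end{definition}

Throughout, $\eps_1,\eps_2\in(0,1)$. The method has \emph{parameters} $\theta,\zeta,\eta,\alpha,\delta\in(0,1)$, $r>1$ and $\Lambda,\rho_0>0$.

\begin{assumption}\label{A1}
There are constants $\fh,\fl$ and $\gamma,\delta_f,\delta_c,M>0$ with the following properties.
\begin{enumerate}[\rm(a)]
\item A point $z$ with $\|c(z)\|\le\eps_1/2$ is given.
\item $f(z)\le\fh$, and $f+\gamma\|c\|^2/2\ge\fl$ on $\R^n$.
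\item The set $\cS=\{x:f(x)\le\fh+\delta_f,\ \|c(x)\|\le1+\delta_c\}$ is compact. On a convex open set $\Omega\supseteq\cS$, the map $c$ and the first two derivatives of $f$ and $c$ are bounded by $M$, and the second derivatives are $M$-Lipschitz.
\item $\rho_0>2\gamma$, $\Lambda^2/(2\rho_0)\le\delta_f$ and $R(\rho_0)\le\delta_c$, where
\[
R(\rho)=\sqrt{\frac{2(\fh-\fl+\gamma)}{\rho-2\gamma}+\frac{\Lambda^2}{(\rho-2\gamma)^2}}+\frac{\Lambda}{\rho-2\gamma}.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[GLICQ]\label{A2}
There is $\sigma>0$ such that $J(x)J(x)^T\succeq\sigma^2I$ on $\cS$.
\end{assumption}

These are the hypotheses of \cite[Theorems 4.4 and 4.5]{HLP}. We have only named the bounds $M$ and $\sigma$, which exist by compactness after shrinking $\Omega$.

We write $A\lesssim B$ or $A=\cO(B)$ if $A\le CB$, where $C$ depends only on the parameters and on the constants in the assumptions in force. In particular, $C$ is independent of $n$, $m$ and the tolerances. The notation $\tO$ also hides logarithms in $n$ and the tolerances.

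\section{The Newton-CG based AL method}\label{S3}

We recall Algorithms 1 and 2 of \cite{HLP} in a compact form.

\subsection{The inner solver}

\noindent\textbf{Algorithm 1.} The input is a function $F$, a starting point and tolerances $\eps_g,\eps_H\in(0,1]$. At an iterate $x$, put $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $\bH=H+2\eps_HI$, and proceed as follows.
\begin{enumerate}
\item If $\|g\|>\eps_g$, run the capped CG method of Appendix \ref{App}. It gives a vector $p$ of type SOL or NC. Otherwise call a minimum eigenvalue oracle. The oracle either gives a unit vector $p$ with $p^THp\le-\eps_H/2$, which has type NC, or certifies that $H\succeq-\eps_HI$. In the last case, return $x$.
\item For type SOL, set $d=p$ and $b=\eps_H$. For type NC, set $d=-{\rm sgn}(g^Tp)\,|p^THp|\,p/\|p\|^3$ and $b=\|d\|/2$.
\item Move to $x+h$, where $h=\theta^jd$ and $j\ge0$ is the least integer with
\begin{equation}\label{ls}
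F(x+h)<F(x)-\eta b\|h\|^2.
\end{equation}
\end{enumerate}

The oracle is the randomized Lanczos method, and each call issues a false certificate with probability at most $\delta$. By \cite[Lemma 6.1]{HLP} and the definition of $d$,
\begin{align}
\text{SOL:}\quad&-g^Td=d^T\bH d\ge\eps_H\|d\|^2,\qquad\|\bH d+g\|\le\eps_H\|d\|/2,\label{sol}\\
\text{NC:}\quad&g^Td\le0,\qquad d^THd=-\|d\|^3,\qquad\|d\|\ge\eps_H/2.\label{nc}
\end{align}
Thus $b\ge\eps_H/4$, and every step satisfies
\begin{equation}\label{dec}
F(x)-F(x+h)\ge\eta\eps_H\|h\|^2/4.
\end{equation}

\subsection{The outer loop}

\noindent\textbf{Algorithm 2.} The input is $z$, the tolerances $\eps_1,\eps_2$, and a starting pair $(x^0,\lambda^0)$ with $\|\lambda^0\|\le\Lambda$. Let $\tilde c=c-c(z)$. For $k=0,1,\ldots$, proceed as follows.
\begin{enumerate}
\item Set $F_k=f+(\lambda^k)^T\tilde c+\rho_k\|\tilde c\|^2/2$. Let $x^k_{\rm init}=z$ if $F_k(x^k)>f(z)$, and $x^k_{\rm init}=x^k$ otherwise.
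\item Compute $x^{k+1}$ by applying Algorithm 1 to $F_k$ from $x^k_{\rm init}$, with tolerances $\tau_k^g=\max\{\eps_1,\eps_1^{k\log_2r}\}$ and $\tau_k^H=\max\{\eps_2,\eps_2^{k\log_2r}\}$.
\item Set $\tilde\lambda^{k+1}=\lambda^k+\rho_k\tilde c(x^{k+1})$. Stop if $(\tau_k^g,\tau_k^H)=(\eps_1,\eps_2)$ and $\|c(x^{k+1})\|\le\eps_1$.
\item Let $\lambda^{k+1}$ be the projection of $\tilde\lambda^{k+1}$ onto $\{\lambda:\|\lambda\|\le\Lambda\}$. Set $\rho_{k+1}=r\rho_k$ if $k=0$ or $\|\tilde c(x^{k+1})\|>\alpha\|\tilde c(x^k)\|$, and $\rho_{k+1}=\rho_k$ otherwise.
\end{enumerate}

The output is an $(\eps_1,\eps_2)$-SOSP whenever the last certificate is true. An \emph{inner iteration} is an iteration of Algorithm 1, and an \emph{operation} is a product of a Hessian of some $F_k$ with a vector. The following facts from \cite{HLP} hold on every run, whether or not the certificates are true.

\begin{lemma}[{\cite[Lemmas 4.1, 6.4, 6.6 and Theorems 4.3, A.1, B.1]{HLP}}]\label{Lold}
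Suppose that Assumption \ref{A1} holds.
\begin{enumerate}[\rm(i)]
\item $F_k(x^k_{\rm init})\le\fh$ and $\inf F_k\ge\fl-\gamma-\Lambda\delta_c$. If $F_k(x)\le F_k(x^k_{\rm init})$, then $x\in\cS$ and $\|\tilde c(x)\|\le R(\rho_k)$.
\item Algorithm 2 stops after $\cO(\log^2(2/\eps_1))$ outer iterations, and $\rho_k\lesssim\eps_1^{-2}$. Under Assumption \ref{A2}, $\rho_k\lesssim\eps_1^{-1}$.
\item An inner iteration on $F_k$ uses $\tO(\min\{n,(\rho_k/\eps_2)^{1/2}\})$ operations.
\end{enumerate}
\end{lemma}

\section{Worst-case complexity of Algorithm 2}\label{S4}

\subsection{Improved upper bounds}

The next two theorems are proved in Section \ref{S51}.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, every run of Algorithm 2 performs $\tO(\eps_1^{-3}\eps_2^{-3})$ inner iterations and $\tO(\eps_1^{-3}\eps_2^{-3}\min\{n,\eps_1^{-1}\eps_2^{-1/2}\})$ operations.
\end{theorem}

\begin{theorem}\label{T2}
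Under Assumptions \ref{A1} and \ref{A2}, every run of Algorithm 2 performs $\tO(T)$ inner iterations and $\tO(T\min\{n,(\eps_1\eps_2)^{-1/2}\})$ operations, where $T=\max\{\eps_1^{-2}\eps_2^{-1},\eps_1^{-1}\eps_2^{-3}\}$.
\end{theorem}

\begin{remark}
The choice $(\eps_1,\eps_2)=(\eps,\sqrt\eps)$ gives the upper bounds in Table \ref{tab}. The iteration bounds do not involve $\delta$. If $\delta$ is set to $\delta'$ divided by the iteration bound, then all certificates are true with probability at least $1-\delta'$, and only the logarithms in the operation bounds change.
\end{remark}

\subsection{Lower bounds}

In this subsection the parameters are fixed arbitrarily and $(\eps_1,\eps_2)=(\eps,\sqrt\eps)$. The numbers $\bar\eps,C>0$ and all constants in the assumptions depend only on the parameters. The proofs are in Sections \ref{S52} and \ref{S53}.

\begin{theorem}\label{T3}
For every $\eps\in(0,\bar\eps)$ and $n\ge4$, there is a $C^\infty$ problem in $n$ variables that satisfies Assumptions \ref{A1} and \ref{A2} with $c(z)=0$, and on which every run of Algorithm 2 with $x^0=z$ performs at least $C\eps^{-5/2}$ inner iterations and at least $C\eps^{-5/2}$ operations.
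\end{theorem}

\begin{theorem}\label{T4}
For every $\eps\in(0,\bar\eps)$ and $n\ge4$, there are a $C^\infty$ problem in $n$ variables that satisfies Assumption \ref{A1} with $c(z)=0$, and a starting pair $(x^0,\lambda^0)$, such that every run of Algorithm 2 performs at least $C\eps^{-9/2}$ inner iterations and at least $C\eps^{-9/2}\min\{n,\eps^{-5/4}\}$ operations.
\end{theorem}

\begin{remark}
The only property of the eigenvalue oracle used in constructing these slow runs is that a returned vector has the stated curvature. They therefore also occur with the deterministic eigensolver used in the experiments of \cite{HLP}.
\end{remark}

\section{Proof of the main results}\label{S5}

Symbols introduced in a subsection are local to it.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}\label{S51}

Suppose that Assumption \ref{A1} holds. Fix $k$ and write $F=F_k$, $\rho=\rho_k\ge\rho_0$ and $(\eps_g,\eps_H)=(\tau_k^g,\tau_k^H)$. At an inner iterate $x$, put
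\[
J=J(x),\quad\mu=\lambda^k+\rho\tilde c(x),\quad W=\nabla^2f(x)+\sum_i\mu_i\nabla^2c_i(x),\quad w=\|W\|+2.
\]
Differentiation and Lemma \ref{Lold}(i) give
\begin{equation}\label{struct}
g=\nabla f(x)+J^T\mu,\qquad H=W+\rho J^TJ,\qquad w\lesssim1+\|\mu\|\lesssim\sqrt\rho.
\end{equation}
Let $e=d/\|d\|$ be the unit search direction, $a=-g^Te\ge0$ its rate of descent, and $h$ the accepted step. The first lemma shows that backtracking is governed by $\|Je\|$.

\begin{lemma}\label{Lls}
If $h\ne d$, then there is $t\in(0,\|h\|/\theta]$ such that $e^T\bH e\le a/t+2$ and
\begin{equation}\label{rej}
a+\eps_Ht\lesssim\sqrt\rho\,t^2+\rho\|Je\|t^2+\rho t^3.
\end{equation}
\end{lemma}

\begin{proof}
For type SOL we have $e^T\bH e=a/\|d\|$ by \eqref{sol}. For type NC we have $e^THe=-2b$ by \eqref{nc}. In both cases, for $0<t\le\|d\|$,
\begin{equation}\label{model}
e^T\bH e\le a/t+2,\qquad-at+\tfrac12t^2e^THe\le-\tfrac12at-bt^2.
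\end{equation}
So $F(x+te)-F(x)+\eta bt^2$ is negative for small $t>0$. It is nonnegative at the rejected length $\|h\|/\theta\le\|d\|$. Let $t$ be its first positive zero. Then $F(x+te)<F(x)$, so by Lemma \ref{Lold}(i) the segment from $x$ to $x+te$ lies in $\Omega$.

With $L=f+\mu^Tc$, we have the identity
\[
F(x+te)-F(x)=L(x+te)-L(x)+\tfrac\rho2\|c(x+te)-c(x)\|^2.
\]
The Hessian of $L$ is $\cO(\sqrt\rho)$-Lipschitz on $\Omega$, and $\|c(x+te)-c(x)-tJe\|\le Mt^2/2$. Therefore
\[
-\eta bt^2\le-at+\tfrac12t^2e^THe+\cO\big(\sqrt\rho\,t^3+\rho\|Je\|t^3+\rho t^4\big).
\]
Now apply \eqref{model}, divide by $t$ and use $b\ge\eps_H/4$.
\end{proof}

Under the GLICQ we need a finer bound on $\|Je\|$. Small curvature $e^T\bH e$ does not suffice, since large positive and negative contributions may cancel. The next lemma shows that, for a CG direction, such cancellation forces a large rate of descent. It uses the locality of polynomials in a banded matrix, a device familiar from \cite{DMS}.

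\begin{lemma}\label{Lcg}
Let $p$ be the output of the capped CG method for any symmetric $H$ and any $g\ne0$. Let $V\ge\|H\|+2\eps_H$, let $\ell\ge1$ be an integer, and put $G=\bH(I-\bH/V)^\ell$. Then
\[
\frac{\|\bH p\|^2}{V}\le p^T\bH p+14\ell\,\|G\|\left(\frac{3V|g^Tp|}{\zeta\eps_H\|g\|}\right)^2.
\]
\end{lemma}

\begin{proof}
We use the notation of Appendix \ref{App}. Let $q_0,q_1,\ldots$ be the orthonormal Lanczos basis of the Krylov space of $(\bH,g)$. In this basis $\bH$ is tridiagonal, and $r_i$ is a multiple of $q_i$. Put $\varrho=\zeta\eps_H\|g\|/(3V)$.

Each possible output has the form $p=\sum_{l=0}^{j'}\beta_lp_l$ with all $\beta_l\ge0$. Here $j'=j-1$ for the output $y_j$, and $j'=j$ for the outputs $p_j$ and $y_{j+1}-y_i$. Test (T2) has failed at iterations $1,\ldots,j'$, and $U\le\|H\|$. Hence $\|r_i\|\ge\varrho$ for $0\le i\le j'$. By \eqref{pform}, $|g^Tp|=\sum_l\beta_l\|r_l\|^2$ and
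\begin{equation}\label{coord}
|q_i^Tp|=\frac1{\|r_i\|}\sum_{l\ge i}\beta_l\|r_l\|^2\le\frac{|g^Tp|}{\varrho}\qquad(i\le j').
\end{equation}
The remaining coordinates of $p$ vanish.

The vector $\bH p$ is supported on at most two coordinates. Indeed, $\bH y_j$ and $\bH(y_{j+1}-y_i)$ are differences of two residuals. Also, $\bH p_j$ is supported on indices at most $j+1$ and is orthogonal to $q_0,\ldots,q_{j-1}$ by conjugacy.

Let $I_1$ and $I_2$ be the sets of indices within distance $\ell$ and $2\ell+1$, respectively, of the support of $\bH p$. Let $p_{I_1}$ and $p_{I_2}$ be the corresponding truncations of $p$. The vector $Gp$ is supported in $I_1$, and $G$ has bandwidth $\ell+1$. So
\[
p^TGp=p_{I_1}^TGp=p_{I_1}^TGp_{I_2}.
\]
Since $|I_1|\le|I_2|\le8\ell+6\le14\ell$, \eqref{coord} gives $|p^TGp|\le14\ell\|G\|\,|g^Tp|^2/\varrho^2$.

Finally, $\xi^2/V\le\xi-\xi(1-\xi/V)^\ell$ for all $\xi\le V$, as one sees by treating $\xi\ge0$ and $\xi<0$ separately. Thus $\bH^2/V\preceq\bH-G$, which completes the proof.
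\end{proof}

\begin{lemma}\label{Lstep}
If $h\ne d$, then $\|h\|^2\gtrsim\eps_H^2\rho^{-3/2}$. If Assumption \ref{A2} also holds, then
\[
\|h\|^2\gtrsim\min\left\{\frac{\eps_H^2}{\rho},\ \frac{\eps_H}{\rho^{3/2}\sqrt{\log(2+\rho)}}\right\}.
\]
\end{lemma}

\begin{proof}
It suffices to bound the number $t$ of Lemma \ref{Lls} from below. By that lemma and \eqref{struct}, $\rho\|Je\|^2\le a/t+w$. Hence
\[
\rho\|Je\|t^2\le\sqrt{a\rho t^3}+\sqrt{\rho w}\,t^2.
\]
We insert this in \eqref{rej} and absorb the first term by $C\sqrt{a\rho t^3}\le a/2+C^2\rho t^3/2$. The result is $\eps_H\lesssim\sqrt{\rho w}\,t+\rho t^2$. As $\eps_H\le1\le w$, it follows that
\begin{equation}\label{tw}
t^2\gtrsim\eps_H^2/(\rho w).
\end{equation}
Since $w\lesssim\sqrt\rho$, this proves the first claim.

Now let Assumption \ref{A2} hold. Then $\sigma\|\mu\|\le\|g\|+M$, so $w\lesssim1+\|g\|$. If $\|g\|\le1$, then \eqref{tw} proves the second claim. Suppose that $\|g\|>1$. Then the direction comes from the capped CG method, and $w\lesssim\|g\|^2$. We apply Lemma \ref{Lcg} with
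\[
V=\rho M^2+w\lesssim\rho,\qquad\ell=\big\lceil2V\log V/(\rho\sigma^2)\big\rceil\lesssim\log(2+\rho).
\]
To bound $\|G\|$, note that $\|\bH-\rho J^TJ\|\le w$. So each eigenvalue $\xi$ of $\bH$ is of one of two kinds.
\begin{itemize}
\item If $|\xi|\le w$, then $|\xi|(1-\xi/V)^\ell\le w\exp(\ell w/V)\lesssim w$, because $\ell w/V\lesssim\log(2+\rho)/\sqrt\rho\lesssim1$.
\item Otherwise $V\ge\xi\ge\max\{w,\rho\sigma^2-w\}\ge\rho\sigma^2/2$, and $\xi(1-\xi/V)^\ell\le V\exp(-\ell\rho\sigma^2/(2V))\le1$.
\end{itemize}
Thus $\|G\|\lesssim w\lesssim\|g\|^2$. Lemma \ref{Lcg} is homogeneous in $p$, so it applies to $e$ and yields
\[
\sigma\rho\|Je\|\le\rho\|J^TJe\|\le\|\bH e\|+w\lesssim\sqrt{\rho a/t}+\sqrt\rho+a\sqrt\ell\,\rho^{3/2}/\eps_H.
\]
Inserting this in \eqref{rej} and absorbing $\sqrt{a\rho t^3}$ as before, we obtain a constant $C$ such that
\[
a+\eps_Ht\le C(\sqrt\rho\,t^2+\rho t^3)+a\cdot C\sqrt\ell\,\rho^{3/2}t^2/\eps_H.
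\]
Either $C\sqrt\ell\,\rho^{3/2}t^2\ge\eps_H$, or $\eps_H\le C(\sqrt\rho\,t+\rho t^2)$ and hence $t^2\gtrsim\eps_H^2/\rho$. Both cases give the claim.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Call a step \emph{exceptional} if it has type SOL, $h=d$, and $\|\nabla F(x+d)\|\le\eps_g$. Such a step is followed by an NC step or by the return of Algorithm 1. It therefore suffices to count the other steps.

A full NC step has $\|h\|\ge\eps_H/2$. For a full SOL step that is not exceptional, \eqref{sol} and the $\cO(\rho)$-Lipschitz continuity of $\nabla^2F$ on $\Omega$ give
\[
\eps_g<\|\nabla F(x+h)\|\lesssim\rho\|h\|^2+\eps_H\|h\|.
\]
By \eqref{dec}, each of these full steps decreases $F$ by at least a constant times $\min\{\eps_2^3,\eps_1\eps_2/\rho,\eps_1^2\}$. Steps with $h\ne d$ are covered by \eqref{dec} and Lemma \ref{Lstep}.

In general $\rho\lesssim\eps_1^{-2}$, so each step that is not exceptional decreases $F$ by at least a constant times $\eps_1^3\eps_2^3$. Under Assumption \ref{A2}, $\rho\lesssim\eps_1^{-1}$, and the decrease is at least a constant times
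\[
\min\{\eps_1\eps_2^3,\ \eps_1^{3/2}\eps_2^2,\ \eps_1^2\eps_2\}\big/\sqrt{\log(2/\eps_1)}.
\]
The middle term is the geometric mean of the other two and can be dropped. By Lemma \ref{Lold}(i), the total decrease in one subproblem is $\cO(1)$. Parts (ii) and (iii) of that lemma now give both theorems.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{S52}

In this subsection and the next, $\eps$ is small in terms of the parameters, and all estimates are uniform in $n$. We fix a convex $C^\infty$ function $\varphi$ that equals $|t-3|-3$ outside $(2,4)$. Then $\varphi(t)=-t$ for $t\le2$, $\varphi\ge-3$, $|\varphi'|\le1$, and $\varphi$ is coercive. In both examples we take $\gamma=\rho_0/4$, and we define $\delta_f$ and $\delta_c$ by equality in Assumption \ref{A1}(d).

Write $x=(\xi,v,u)\in\R^2\times\R\times\R^{n-3}$. Put $B=\Lambda+2$, $s=400rB\eps$ and $\beta=s\sqrt\eps$, and define
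\[
f(x)=\varphi(\beta v)+B\varphi(u_1),\qquad c(x)=\big(\xi-(\cos v,\sin v),\ u\big),\qquad z=\big((1,0),0,0\big).
\]
Then $c(z)=0$, $f(z)=0$, $f\ge-3-3B$, and $JJ^T\succeq I$ everywhere. The set $\cS$ is compact and lies in $\Omega=\{x:\|(\xi,u)\|<3+\delta_c\}$. So both assumptions hold with uniform constants.

Consider any run with $x^0=z$. Let $K$ be its last outer iteration, and write $\rho=\rho_K$ and $F=F_K$. Let $e_3\in\R^{n-1}$ be the unit vector of the constraint $u_1=0$, and let $e_v\in\R^n$ be that of the variable $v$. A subscript $\xi$ denotes the first two components of a vector. Define
\[
\nu(x)=\lambda^K+\rho c(x)-Be_3.
\]

\begin{lemma}\label{Lh1}
We have $1\le\rho\eps\le2rB$. The last subproblem takes at least one step, and its starting point satisfies
\begin{equation}\label{inv}
\|\nu(x)\|\le4rB,\qquad\|\nu_\xi(x)\|\le\eps^{3/4}.
\end{equation}
\end{lemma}

\begin{proof}
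The $(\xi,u)$ part of $\nabla F_k(x^{k+1})$ is $\tilde\lambda^{k+1}+B\varphi'(u_1^{k+1})e_3$, and its norm is at most $\tau_k^g\le1$. Hence
\begin{equation}\label{rc}
\rho_k\|c(x^{k+1})\|\le B+1+\Lambda\le2B,\qquad\|\tilde\lambda^{k+1}_\xi\|\le\tau_k^g.
\end{equation}
At termination $|u_1^{K+1}|\le\eps$, so $\varphi'(u_1^{K+1})=-1$ and $\rho\eps\ge B-\Lambda-\eps\ge1$. In particular $K\to\infty$ as $\eps\to0$, so the tolerances equal $(\eps,\sqrt\eps)$ for $k\ge K-2$. The method did not stop at $K-1$, so $\|c(x^K)\|>\eps$. By \eqref{rc}, $\rho\le r\rho_{K-1}\le2rB/\eps$.

We have $x^{K+1}\ne x^K$, since $\|c(x^{K+1})\|\le\eps$. Also $x^{K+1}\ne z$, since $\|\nabla F(z)\|\ge B-\Lambda=2$. So at least one step is taken.

At both possible starting points, $x^K$ and $z$, \eqref{rc} gives $\|\nu\|\le\Lambda+2rB+B\le4rB$. Projection onto a centered ball only rescales a vector. So $\lambda^{K-1}_\xi$, $\lambda^K_\xi$ and $\tilde\lambda^K_\xi$ all have norm at most $\eps$. Therefore $\rho_{K-1}\|c_\xi(x^K)\|\le2\eps$, and $\|\nu_\xi\|\le(1+2r)\eps\le\eps^{3/4}$ at both points.
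\end{proof}

\begin{lemma}\label{Lh2}
Let $x$ be an iterate of the last subproblem that satisfies \eqref{inv} and $v\le1/\beta$. If Algorithm 1 takes a step from $x$, then the next iterate $x^+$ satisfies \eqref{inv} and $\|\nabla F(x^+)\|>\eps$.
\end{lemma}

\begin{proof}
By \eqref{inv}, $\|c(x)\|=\cO(\eps)$. So within distance $1$ of $x$,
\begin{equation}\label{Floc}
F=-\beta v+\|\nu\|^2/(2\rho)+\text{const}.
\end{equation}
At $x$ we get $g=-\beta e_v+J^T\nu$ and $H=\rho J^TJ+W$, with $\|W\|\le\|\nu_\xi\|\le\eps^{3/4}$. No direction has curvature $-\sqrt\eps/2$ or less, so $d$ has type SOL. By \eqref{sol},
\begin{equation}\label{newt}
\big\|J^T(\nu+\rho Jd)+2\sqrt\eps\,d-\beta e_v\big\|\le\tfrac23\sqrt\eps\,\|d\|.
\end{equation}

The kernel of $J$ is spanned by the unit vector $q=((-\sin v,\cos v),1,0)/\sqrt2$. Write $d=tq+d_\perp$ with $d_\perp\perp q$. Taking the component of \eqref{newt} along $q$, and separately using $JJ^T\succeq I$, we find
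\[
|t-s/\sqrt8|\le\|d\|/3,\qquad\|\nu+\rho Jd\|\le\sqrt\eps\,(s+3\|d\|).
\]
The second inequality, \eqref{inv} and $\rho\ge1/\eps$ give
\[
\|d_\perp\|\le\|Jd\|\le s/100+o(s+\|d\|).
\]
From $\|d\|\le|t|+\|d_\perp\|$ we now obtain $\|d\|\le0.6s$. The $v$-component of $d$ then satisfies
\[
d_v\ge(s/\sqrt8-0.2s)/\sqrt2-0.011s\ge s/12.
\]

Let $\nu^+=\nu(x+d)$. The linearization error of $c$ along $d$ has norm $(\frac12+o(1))d_v^2$, while $\|\nu+\rho Jd\|=\cO(\eps^{3/2})$. Hence
\[
\|\nu^+\|=(\tfrac12+o(1))\rho d_v^2+\cO(\eps^{3/2}).
\]
Since $\rho d_v^2/2\ge s^2/(288\eps)>2\eps$ and $\rho s^2\lesssim\eps$, we conclude that $\eps<\|\nu^+\|\lesssim\eps$. Thus $x+d$ satisfies \eqref{inv}. Moreover $\|\nabla F(x+d)\|>\eps$, because $\nu^+$ is the $(\xi,u)$ part of this gradient.

It remains to show that $x^+=x+d$. By \eqref{Floc} and \eqref{sol},
\begin{align*}
F(x+d)-F(x)&\le-\beta d_v+\frac{\|\nu+\rho Jd\|^2-\|\nu\|^2}{2\rho}+\frac{\|\nu^+\|^2}{2\rho}\\
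&=g^Td+\tfrac12d^T(H-W)d+\cO(\eps^3)\ \le\ -\sqrt\eps\,\|d\|^2+\cO(\eps^{11/4}).
\end{align*}
As $\sqrt\eps\|d\|^2\gtrsim\eps^{5/2}$ and $\eta<1$, the full step passes \eqref{ls}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemmas \ref{Lh1} and \ref{Lh2}, the last subproblem cannot end unless one of its iterates has $v>1/\beta$. The run starts at $z$, where $v=0$, and can be reset only to $z$. So its steps $h_1,\ldots,h_T$, over all subproblems, have total length at least $1/\beta$. By the Cauchy--Schwarz inequality and \eqref{dec},
\begin{equation}\label{speed}
\frac1{\beta^2}\le T\sum_i\|h_i\|^2\le\frac{4TD}{\eta\sqrt\eps},\qquad D:=\sum_{k=0}^K\big[F_k(x^k_{\rm init})-F_k(x^{k+1})\big].
\end{equation}

We claim that $D=\cO(1)$. Let $S=\sum_{k=1}^K\|c(x^k)\|$. For each $k<K$, one of two things happens. Either $\rho_{k+1}=r\rho_k$, and then we use $\|c(x^{k+1})\|\le2B/\rho_k$, or $k\ge1$ and $\|c(x^{k+1})\|\le\alpha\|c(x^k)\|$. Therefore
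\[
S\le\frac{2Br}{\rho_0(r-1)}+\alpha S,
\]
and $S=\cO(1)$. Next, $F_k(x^k_{\rm init})\le F_k(x^k)$, and \eqref{rc} gives $F_k(x^k)-F_{k-1}(x^k)\le(2\Lambda+rB)\|c(x^k)\|$. Telescoping and Lemma \ref{Lold}(i) yield
\[
D\le F_0(z)-F_K(x^{K+1})+(2\Lambda+rB)S=\cO(1).
\]
Now \eqref{speed} shows that $T\gtrsim\sqrt\eps/\beta^2\gtrsim\eps^{-5/2}$. Each step uses at least one operation.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}\label{S53}

Let $N=\min\{n-3,\lfloor\eps^{-5/4}/2\rfloor\}\ge1$. We may assume that $n=N+3$. Any further variables can be given the constraints $x_i=0$, with zero initial values and multipliers, and they remain zero in the run below.

We start from a cubic in three variables that has a screw symmetry. We then attach $N$ variables that slow down CG, and finally realize the resulting function as an AL function.

\paragraph{A cubic model.} Define the constants
\[
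D=\frac{24}\theta-\frac{18(1-\eta)}{\sqrt\theta}-6>0,\qquad\beta=\sqrt{8D/13},\qquad\eps_*=\frac9{6+D}<\frac32.
\]
Identify $\R^3$ with $\mathbb C\times\R$, and let
\[
\Phi(\xi,v)=\tfrac52|\xi|^2+\tfrac13{\rm Re}\big((\sqrt3+\ii)\xi^3\big)-\beta v.
\]
At $x_*=(-\sqrt3,1,0)$, its gradient and Hessian are
\[
g_*=(-\sqrt3,9,-\beta),\qquad H_*={\rm diag}(-3,13,0).
\]
Put $\bH_*=H_*+2\eps_*I$ and $h_*=(H_*-13I)g_*/8=(2\sqrt3,0,13\beta/8)$. Direct calculation gives
\begin{equation}\label{star}
\begin{gathered}
g_*^Th_*=-(6+D),\qquad h_*^TH_*h_*=-36,\qquad g_*^TH_*g_*>0,\\
g_*^T\bH_*h_*=0,\qquad h_*^T\bH_*h_*=\tfrac94(2\eps_*-3)<0,
\end{gathered}
\end{equation}
and
\begin{equation}\label{Gam}
\Gamma(t):=\Phi(x_*+th_*)-\Phi(x_*)+18\eta t^2=t\big(24t^2-18(1-\eta)t-6-D\big).
\end{equation}
The only positive zero of $\Gamma$ is $\theta^{-1/2}$. So $\Gamma(1)<0$, and $\Gamma(t)\ge\Gamma(1/\theta)>0$ for $t\ge1/\theta$.

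Let $q_0=g_*/\|g_*\|$, and extend it to an orthonormal basis $q_0,q_1,q_2$ of $\R^3$ with ${\rm span}\{q_0,q_1\}={\rm span}\{g_*,H_*g_*\}$. Then $q_1^T\bH_*q_0\ne0$ and $q_2^T\bH_*q_0=q_2^Th_*=0$.

\paragraph{A slow instance for capped CG.} Put $\kappa=\sqrt\eps/\eps_*$. Choose integers $K,j_*\ge0$ so that
\[
\rho:=\rho_0r^K\in[\eps^{-2},r\eps^{-2}),\qquad s:=36\kappa\theta^{j_*}/\|h_*\|^3\in(\theta\eps^2,\eps^2].
\]
Let $\varsigma=\kappa s\|g_*\|/(\sqrt r\,\eps)$ and $\nu=(1+N\varsigma^2)^{1/2}$. Then $\sqrt N\varsigma=\cO(\eps^{7/8})$, so $\nu\to1$. Number the coordinates of $\R^n$ from $0$ to $N+2$, with unit vectors $e_i$. Define linear maps $A:\R^n\to\R^N$ and $P,Q:\R^n\to\R^3$ by
\begin{align*}
Ax&=(x_0-x_1,\ \ldots,\ x_{N-2}-x_{N-1},\ x_{N-1}-\varsigma x_N),\\
Px&=\nu^{-1}\big(\varsigma\textstyle\sum_{i<N}x_i+x_N\big)q_0+x_{N+1}q_1+x_{N+2}q_2,\\
Qx&=\nu x_Nq_0+x_{N+1}q_1+x_{N+2}q_2.
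\end{align*}
The chain $A$ is a variant of Nesterov's worst-case quadratic \cite{N}. The matrix $P^TP$ is the orthogonal projector onto $\ker A$, and
\[
PP^T=QP^T=I,\qquad\|Q-P\|=\cO(\eps^{7/8}).
\]
Each $x_i-\varsigma x_N$ with $i<N$ is a sum of distinct entries of $Ax$. Hence
\begin{equation}\label{poin}
\sum_{i<N}(x_i-\varsigma x_N)^2\le N^2\|Ax\|^2\le\frac{\rho}{4\sqrt\eps}\|Ax\|^2.
\end{equation}
Now set
\[
g=\nu\sqrt r\,\eps\,e_0,\qquad\bH=\rho A^TA+\kappa Q^T\bH_*Q,\qquad H=\bH-2\sqrt\eps\,I,\qquad\hat h=P^Th_*.
\]
Then $Pg=\kappa sg_*$. By \eqref{star}, $g^T\hat h=-\kappa s(6+D)$ and $\hat h^TH\hat h=-36\kappa$.

\begin{lemma}\label{Lslow}
On the data $(H,g)$ with $\eps_H=\sqrt\eps$, the capped CG method stops at iteration $N+1$ with type NC. The resulting search direction is $d=\theta^{-j_*}s\hat h$.
\end{lemma}

\begin{proof}
The matrix $\bH$ is tridiagonal, and $\bH_{i,i+1}\ne0$ for $i\le N$. So the Krylov spaces are $\cK_j={\rm span}\{e_0,\ldots,e_{j-1}\}$ for $j\le N+2$. For $x\in\cK_{N+1}$, \eqref{star} and \eqref{poin} give
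\begin{equation}\label{pd}
\sqrt\eps\,\|x\|^2\le\tfrac\rho2\|Ax\|^2+\sqrt\eps\,(1+2N\varsigma^2)x_N^2\le\rho\|Ax\|^2+2\sqrt\eps\,x_N^2\le x^T\bH x.
\end{equation}
So no vector of $\cK_{N+1}$ can be returned with type NC. This excludes the initial test, test (T1) for $j\le N+1$, and tests (T3) and (T4) for $j\le N$.

For $x\in\cK_{N+1}$, the vector $Qx$ is a multiple of $g_*$, so $x^T\bH\hat h=\kappa(Qx)^T\bH_*h_*=0$. Thus $\hat h^Tr_j=\hat h^Tg$ for $j\le N+1$, and
\[
\|r_j\|\ge|g^T\hat h|/\|\hat h\|\gtrsim\eps^{5/2}.
\]
On the other hand $U\ge\|He_0\|\ge\rho-2\sqrt\eps$. The threshold in (T2) is therefore at most $\sqrt\eps\|g\|/(3\rho)=\cO(\eps^{7/2})$, and (T2) fails for $j\le N+1$.

The nonzero vectors $p_{N+1}$ and $\hat h$ both lie in $\cK_{N+2}$ and are $\bH$-orthogonal to $\cK_{N+1}$. By \eqref{pd}, they are parallel. Since $\hat h^T\bH\hat h=\kappa h_*^T\bH_*h_*<0$, test (T3) returns $p_{N+1}$. Finally, $g^T\hat h<0$ gives $d=36\kappa\hat h/\|\hat h\|^3=\theta^{-j_*}s\hat h$.
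\end{proof}

\paragraph{A slow orbit of Algorithm 1.} From now on we use the orthogonal coordinates $(\xi,v)=Px$ and $u=(I-P^TP)x\in(\ker A)^\perp$. By \eqref{poin}, $\rho A^TA\succeq4\sqrt\eps\,I$ on $(\ker A)^\perp$. On this space define $B=(A^TA-2\sqrt\eps\,\rho^{-1}I)^{1/2}$, so that $\|B\|\le2$ and $\rho B^2\succeq2\sqrt\eps\,I$. Let
\[
F^\circ(x)=\kappa s^2\,\Phi(\xi/s,v/s)+\tfrac{17}8\rho\,(|\xi|^2-4s^2)^2+\tfrac\rho2\|Bu\|^2.
\]
Define $x^0$ by $Px^0=sx_*$ and $\rho B^2u^0=(I-P^TP)g$. Then $\nabla F^\circ(x^0)=g$, $\rho\|Bu^0\|^2\le\|g\|^2/(2\sqrt\eps)\le1$, and
\[
\nabla^2F^\circ(x^0)=\rho A^TA+\kappa P^T\bH_*P-2\sqrt\eps\,I+\cO(\rho s^2).
\]
So $\Delta:=H-\nabla^2F^\circ(x^0)$ has norm $\cO(\kappa\|Q-P\|+\rho s^2)=\cO(\eps^{11/8})$. The screw motion
\[
\cR(\xi,v,u)=\big(\exp(-2\pi\ii/3)\,\xi,\ v+13\beta s/8,\ u\big)
\]
is an isometry. It satisfies $\cR x^0=x^0+s\hat h$ and $F^\circ\circ\cR=F^\circ-D\kappa s^2$.

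We correct the Hessian along the orbit of $x^0$ by interpolation, in the spirit of \cite{CGT}. Fix a $C^\infty$ function $\chi$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Put
\[
E_0(x)=\tfrac12(x-x^0)^T\Delta(x-x^0)\,\chi\!\left(\frac{\|x-x^0\|^2}{\beta^2s^2}\right),\qquad E=\sum_{l\in\mathbb Z}E_0\circ\cR^{-l}.
\]
The summands have disjoint supports, $E\circ\cR=E$, and
\begin{equation}\label{Eb}
\|\nabla^iE\|=\cO(\eps^{11/8}s^{2-i})\quad\text{on }\R^n,\qquad i=0,1,2,3.
\end{equation}
The function $\hat F=F^\circ+E$ has gradient $g$ and Hessian $H$ at $x^0$.

\begin{lemma}\label{Lorb}
Algorithm 1, applied to $\hat F$ from $x^0$ with tolerances $(\eps,\sqrt\eps)$, generates the points $\cR^lx^0$, $l\ge0$. Each step uses at least $N+1$ operations.
\end{lemma}

\begin{proof}
The capped CG method and the line search commute with isometries, and $\hat F\circ\cR-\hat F$ is constant. So it suffices to examine the first step.

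Since $\|g\|>\eps$, Lemma \ref{Lslow} applies. The trial points are $x^0+ts\hat h$ with $t=\theta^{j-j_*}$. By \eqref{Gam}, the test \eqref{ls} at such a point $x$ reads
\[
\kappa s^2\Gamma(t)+\tfrac{17}8\rho\,(|\xi|^2-4s^2)^2+E(x)<0.
\]
It fails for $t\ge1/\theta$, because $|E|=o(\kappa s^2)$ by \eqref{Eb}. It holds for $t=1$, where $x=\cR x^0$ and the last two terms vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{The problem.} Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put
\[
a_1=\frac{\kappa}{3s\rho}=\cO(\sqrt\eps),\qquad a_0=a_1^2+34s^2+\frac{1-5\kappa}\rho=\cO(\eps),
\]
and define
\[
c(x)=\Big(a_0\psi(v)-\tfrac12|\xi|^2,\quad a_1\xi+\overline{(\sqrt3+\ii)\xi^2},\quad Bu,\quad\psi(v)\sqrt{(r+2E(x))/\rho}\Big).
\]
The complex entry counts as two real constraints. We have $\eps<\sqrt{r/\rho}\le\|c(x^0)\|\lesssim\eps$. So there is a constant $C_0$, depending only on the parameters, with $C_0\ge2s^2+\rho\|c(x^0)\|^2/2$. Let
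\[
f_0(x)=\tfrac12|\xi|^2+\varphi(\kappa s\beta v)+C_0(1-\psi(v)),\qquad
\lambda^0=\frac{\Lambda c(x^0)}{\|c(x^0)\|},\qquad f=f_0-(\lambda^0)^Tc.
\]
Let $z$ be the point $(\xi,v,u)=(0,-2,0)$.

Put $F=f_0+\rho\|c\|^2/2$. Where $\psi=1$, the squared moduli of the first two entries of $c$ add up to
\[
a_0^2+(a_1^2-a_0)|\xi|^2+2a_1{\rm Re}\big((\sqrt3+\ii)\xi^3\big)+\tfrac{17}4|\xi|^4.
\]
By the choice of $a_0$ and $a_1$, it follows that
\begin{equation}\label{agree}
F-\hat F\ \text{ is constant on }\ \{x:-1\le v\le2/(\kappa s\beta)\}.
\end{equation}

\emph{The assumptions.} We have $c(z)=0$, $C_0\le f(z)\le C_0+1$, and $f+\gamma\|c\|^2/2\ge-3-\Lambda^2/(2\gamma)$. On $\cS$, the bound on $\|c\|$ gives $|\xi|,\|Bu\|<C_1$ for a uniform constant $C_1$. The bound on $f$ then confines $v$ to a bounded interval. As $B$ is invertible, $\cS$ is compact.

Take $\Omega=\{x:|\xi|<C_1,\ \|Bu\|<C_1\}$. By \eqref{Eb}, the last entry of $c$ and its first three derivatives are $\cO(\eps\cdot\eps^{-5/8})$. The other entries of $c$, their first three derivatives, and the first three derivatives of $f_0$ are uniformly bounded on $\Omega$. So Assumption \ref{A1} holds with uniform constants.

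\emph{The outer iterations.} We show by induction that $(x^k,\lambda^k,\rho_k)=(x^0,\lambda^0,\rho_0r^k)$ for $k\le K$. Given this for some $k$, we have $F_k=(1-\omega)f_0+\omega F$ with $\omega=\rho_k/\rho$. There is no reset to $z$, because $F_k(x^0)\le F(x^0)\le C_0\le f(z)$.

If $k<K$, then $\omega\le1/r$, and so
\[
\|\nabla F_k(x^0)\|\le\cO(\eps^2)+\nu\eps/\sqrt r\le\eps.
\]
Also $\nabla^2f_0(x^0)=P^T{\rm diag}(1,1,0)P$ and $\nabla^2F^\circ(x^0)\succeq\kappa P^TH_*P$. Since $3\kappa\le1-1/r$, we get
\[
\nabla^2F_k(x^0)\succeq-\|\Delta\|I\succ-\tfrac12\sqrt\eps\,I.
\]
Hence the oracle is called at once and must certify, so $x^{k+1}=x^0$. Algorithm 2 does not stop, because $\|c(x^0)\|>\eps$. The vector $\tilde\lambda^{k+1}$ is a multiple of $\lambda^0$ by a factor greater than one, so $\lambda^{k+1}=\lambda^0$. The infeasibility is unchanged, so $\rho_{k+1}=r\rho_k$. This completes the induction.

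\emph{The count.} At outer iteration $K$ we have $F_K=F$, the starting point is $x^0$, and the tolerances are $(\eps,\sqrt\eps)$. The search directions in Lemma \ref{Lorb} have length $\cO(\sqrt\eps)$. So by \eqref{agree}, the inner iterates are $\cR^lx^0$ at least until $v$ exceeds $1/(\kappa s\beta)$. Each step adds $13\beta s/8$ to $v$. The number of steps is therefore at least
\[
\frac{8}{13\kappa s^2\beta^2}=\frac1{D\kappa s^2}\gtrsim\eps^{-9/2}.
\]
Each of them uses at least $N+1\ge\frac12\min\{n,\eps^{-5/4}\}$ operations.
\end{proof}

\section{Future work}\label{S6}

Three questions remain open. First, we have not determined the operation complexity under the GLICQ when $n$ grows with $1/\eps$. Up to logarithms, it lies between $\eps^{-5/2}$ and $\eps^{-13/4}$. Second, the multiplier safeguard is active in both examples, and it would be useful to know the worst case over runs in which it never is. Third, our lower bounds are for the tolerances $(\eps,\sqrt\eps)$. We do not know for which other pairs Theorems \ref{T1} and \ref{T2} are sharp.

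\appendix
\section{The capped conjugate gradient method}\label{App}

This method is due to Royer, O'Neill and Wright \cite[Algorithm 1]{ROW}. As in \cite{HLP}, it is called without a prior bound on $\|H\|$. It runs the CG recursion for $\bH y=-g$, starting from $y_0=0$, $r_0=g$ and $p_0=-g$:
\[
y_{j+1}=y_j+\frac{\|r_j\|^2}{p_j^T\bH p_j}\,p_j,\qquad r_{j+1}=\bH y_{j+1}+g,\qquad p_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\,p_j.
\]
Say that $x$ has \emph{low curvature} if $x^T\bH x<\eps_H\|x\|^2$. If $p_0$ has low curvature, it is returned with type NC. Otherwise, at iteration $j\ge1$, let $U$ be the largest value of $\|Hx\|/\|x\|$ over the nonzero vectors $x$ among $p_i,y_i,r_i$ with $i\le j$. Put $\bar\kappa=(U+2\eps_H)/\eps_H$ and $\bar\tau=\sqrt{\bar\kappa}/(\sqrt{\bar\kappa}+1)$. The following tests are made in order.
\begin{enumerate}[(T1)]
\item If $y_j$ has low curvature, return it with type NC.
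\item If $\|r_j\|\le\zeta\|g\|/(3\bar\kappa)$, return $y_j$ with type SOL.
\item If $p_j$ has low curvature, return it with type NC.
\item If $\|r_j\|>2\bar\kappa^2\bar\tau^{j/2}\|g\|/(1-\sqrt{\bar\tau})$, return with type NC a vector $y_{j+1}-y_i$, $i<j$, that has low curvature. Such a vector exists by \cite[Theorem 2]{ROW}.
\end{enumerate}
Let $\cK_j={\rm span}\{g,\bH g,\ldots,\bH^{j-1}g\}$. Up to termination, the usual CG relations hold. Namely, $y_j\in\cK_j$ and $r_j,p_j\in\cK_{j+1}$, both $r_j$ and $\bH p_j$ are orthogonal to $\cK_j$, and, when $r_j\ne0$,
\begin{equation}\label{pform}
p_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2}.
\end{equation}

\end{document}
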